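# Meta Dynamic Pricing Revisited: Averaging Over the Learned Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a shared Gaussian prior across $N$ Thompson sampling pricing experiments, each with horizon $T$ and $d$ features. Bastani, Simchi-Levi and Zhu bound the meta regret of their Meta-DP algorithm by $\tilde O(d^2\sqrt{NT}+d^3\sqrt T)$. We give a short proof of the stronger bound $\tilde O(d^2\sqrt T)$, in which $N$ enters only through logarithms. Averaged over its own estimation error, Meta-DP is exactly the known-prior algorithm with slightly noisier initial observations, and one application of Cauchy–Schwarz bounds the cost of that noise. A second short argument recovers their bound for Meta-DP++, which also learns the covariance. Both results estimate the prior mean from the initialization periods, a variant those authors also propose. This choice matters: with the full-epoch estimator displayed in their algorithm, we show that the meta regret can be linear in $N$.

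## 1. Introduction

A seller who prices many related products can use earlier experiments to choose the Thompson sampling prior for later ones. The learned prior is never exactly right, and its error influences every later price. How much revenue is lost relative to a seller who knows the prior?

Bastani, Simchi-Levi and Zhu (2022), henceforth BSZ, call this loss *meta regret*. They observe that an error in the prior mean can be offset by shifting the demand noise in the first few periods. Their proof confines the estimation error to a high-probability event, fixes its value, truncates the noise, and bounds the largest likelihood ratio that remains. Each step creates exceptional events that must be controlled.

In this paper, we integrate the estimation error out before comparing the two sellers. The error is a centered Gaussian vector, independent of the current product, so it simply adds variance to the initial noise. We are left with two centered Gaussians whose covariances differ by $O(1/i)$ for the $i$-th product, and their $\chi^2$ divergence has a closed form. The comparison needs no concentration inequality, clean event or truncation. It also gives a loss of order $1/i$, where fixing the error gives $1/\sqrt i$.

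### 1.1 Related Literature

The equivalence between a shift of the prior and a shift of the noise is the "prior alignment" idea of BSZ, and we retain it. Wan et al. (2021) and Zhou et al. (2025) adapt their analysis to other models. Peleg et al. (2022) also align covariances and obtain a $\sqrt{NT}$ rate with unknown covariance. They need a continuous distribution of exploratory actions, which the two-price initialization does not provide. These bounds all grow at least as $\sqrt N$. Kveton et al. (2021) and Basu et al. (2021) study different algorithms, based on a hyperprior.

Simchowitz et al. (2021) bound the cost of a wrong prior by $\tilde O(T^2)$ times its total variation error. This is too large in $T$ to give either theorem of BSZ. Our Lemma 2 is a relative entropy version of their comparison of trajectories; see Cai et al. (2024) for a related use of relative entropy.

Our other tools also have precedents. Mixing over alternatives before computing a $\chi^2$ divergence is standard in minimax testing (Ingster and Suslina 2003). Theorem 1 combines the posterior symmetry of Russo and Van Roy (2014) with the elliptical potential argument (Abbasi-Yadkori et al. 2011). Related second-moment arguments appear in Hamidi and Bayati (2020a) and Takeno and Iwazaki (2026). Lemma 1(a) follows the optimism argument of Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Finally, the bias of adaptively collected data is well known (Shin et al. 2019), and Peleg et al. (2022) use only initialization data for this reason.

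### 1.2 Main Contributions

1. *Known covariance:* We prove a meta regret bound for Meta-DP that is logarithmic in $N$ and implies the bound in Theorem 2 of BSZ. The argument is in §3.3 and Appendix A.
2. *Unknown covariance:* We obtain the bound in their Theorem 3 from Pinsker's inequality and a variance computation, without alignment or importance weights.
3. *Completeness:* We prove the bound for exploration epochs, which BSZ state without proof. We also show that their Theorem 2 is false for the full-epoch estimator.

## 2. Problem Formulation

**Notation:** We write $\|y\|_A^2=y^\top Ay$, $\|\cdot\|_F$ for the Frobenius norm, and $a\wedge b=\min\{a,b\}$. The symbols $O$ and $\tilde O$ hide the constants $\sigma,p_{\max},x_{\max},S,\underline\lambda,\overline\lambda,\lambda_e$ defined below, and $\tilde O$ also hides logarithms of $d,N,T$. We drop the epoch index when discussing a single epoch.

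### 2.1 Model

There are $N$ epochs of $T$ periods each. Every epoch has an unknown parameter $\theta\in\mathbb R^{2d}$, drawn independently from $\pi_*=\mathcal N(\theta_*,\Sigma_*)$. In period $t$, the seller sees features $x_t\in\mathbb R^d$, sets a price $p_t\in[p_{\min},p_{\max}]\subset(0,\infty)$, and observes demand
$$D_t=\langle m_t,\theta\rangle+\varepsilon_t,\qquad m_t=(x_t;\,p_tx_t),$$
with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. Features are exogenous, independent across epochs, and independent of the parameters and the noise.

The expected revenue is $\langle a_t,\theta\rangle$, where the action $a_t=p_tm_t$ belongs to
$$\mathcal A_t=\{(px_t;\,p^2x_t):p\in[p_{\min},p_{\max}]\}.$$
Note that $\mathcal A_t$ lies in a two-dimensional subspace.

### 2.2 Assumptions

**Assumption 1 (Boundedness).** $\|x_t\|\le x_{\max}$ in every period, and $\|\theta_*\|\le S$.

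**Assumption 2 (Prior Covariance).** $\underline\lambda I\preceq\Sigma_*\preceq\overline\lambda I$, where $\underline\lambda>0$.

BSZ also assume i.i.d. features within an epoch, with $\mathbb E[x_tx_t^\top]\succeq\lambda_0I$. Our explicit inequalities do not use this. In statements "with the tuning of BSZ", we adopt this assumption and their convention that $\lambda_0$ and $p_{\min}$ are constants too.

### 2.3 Background on Thompson Sampling with Known Prior

Fix $\lambda_e>0$. For a Gaussian prior $\pi$, the algorithm $\mathrm{TS}(\pi)$ has two stages.

1. *Initialization.* Alternate between $p_{\min}$ and $p_{\max}$ until the first period $\tau$ at which $V=\sum_{t\le\tau}m_tm_t^\top\succeq\lambda_eI$.
2. *Sampling.* For $t>\tau$, draw $\tilde\theta_t$ from the current posterior $\mathcal N(\mu_t,\Sigma_t)$. Play a maximizer $a_t$ of $\langle a,\tilde\theta_t\rangle$ over $\mathcal A_t$, breaking ties by a fixed rule.

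Posteriors follow Bayes' rule, so $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\sigma^{-2}m_tm_t^\top$. (BSZ print $\sigma$ in place of $\sigma^{-2}$.) We use the constants
$$L=x_{\max}\sqrt{1+p_{\max}^2},\qquad \nu=\sigma^2/\lambda_e,\qquad \Lambda=\overline\lambda+\nu,\qquad \kappa=\nu\Lambda/\underline\lambda^2 .$$

The initialization depends only on the features. Given the features, its least squares estimate $\dot\theta=V^{-1}\sum_{t\le\tau}m_tD_t$ therefore satisfies
$$\dot\theta=\theta+W^{1/2}\xi,\qquad W=\sigma^2V^{-1}\preceq\nu I,\tag{1}$$
where $\xi\sim\mathcal N(0,I)$ is independent of $\theta$. Under a prior $\mathcal N(\mu,\Sigma)$, the sampling stage starts from
$$\Sigma_{\tau+1}=(\Sigma^{-1}+W^{-1})^{-1},\qquad \mu_{\tau+1}=\Sigma_{\tau+1}(\Sigma^{-1}\mu+W^{-1}\dot\theta).\tag{2}$$

Define the regret after initialization by
$$R=\sum_{t>\tau}r_t,\qquad r_t=\max_{a\in\mathcal A_t}\langle a,\theta\rangle-\langle a_t,\theta\rangle .$$
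We need one fact about a correctly specified prior, proved in Appendix A.

**Theorem 1.** *Fix the features. If $\theta$ is drawn from a nondegenerate Gaussian $\pi$ and the seller runs $\mathrm{TS}(\pi)$, then $\mathbb E[R^2\mid\dot\theta]\le B^2$, where*
$$B=4\sqrt{T\,\Gamma\log(eT)}=\tilde O(\sqrt{dT}),\qquad \Gamma=2d\,p_{\max}^2\sigma^2\Big(1+\frac{L^2}{\lambda_e}\Big)\log\Big(1+\frac{TL^2}{\lambda_e}\Big).$$

### 2.4 Meta Oracle and Meta Regret

The *meta oracle* runs $\mathrm{TS}(\pi_*)$ in every epoch. The *meta regret* of a policy is the meta oracle's expected revenue minus its own. All our policies share the same initialization, so the meta regret equals
$$\mathcal R_{N,T}=\sum_{i=1}^N\rho_i,\qquad \rho_i=\mathbb E[R_i]-\mathbb E[R_i^{\rm oracle}].$$
Every policy has $0\le r_t\le2p_{\max}L\|\theta\|$. The $L^2$ norm of this upper bound is at most
$$U=2p_{\max}L\sqrt{S^2+2d\overline\lambda}=O(\sqrt d).$$
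In particular, $0\le\mathbb E[R_i]\le UT$ and $|\rho_i|\le UT$.

**Remark 1 (Unfinished Initialization).** An epoch that ends before completing its initialization has zero meta regret and yields no estimate. BSZ leave this case unspecified. We omit such epochs from the estimators and from the epoch count. Conditioning on which epochs are omitted preserves the model of §2.1 and only lowers $N$. We may thus assume that $\tau\le T$ always.

## 3. Meta-DP Algorithm

In this section, $\Sigma_*$ is known and $\theta_*$ is not.

### 3.1 Overview

Meta-DP first runs a prior-independent policy for $N_0$ epochs. It then runs Thompson sampling with a prior centered at the average of its past estimates.

### 3.2 Algorithm

1. **Epoch $i\le N_0$:** Initialize as in §2.3, then run an exploration policy.
2. **Epoch $i>N_0$:** Run $\mathrm{TS}(\mathcal N(\hat\theta_i,\Sigma_*))$, where
$$\hat\theta_i=\frac1{i-1}\sum_{j<i}\dot\theta_j.\tag{3}$$

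Estimator (3) is the variant in §4.4 of BSZ. Our §4.4 explains why we use it. Their tuning is $N_0=\tilde O(d)$, with $N_0=\Omega(d\log(4dN^2T))$.

BSZ describe the exploration policy in two ways, and we cover both.

**(a) Inflated sampling**, as in the works they cite. Keep the posterior $\mathcal N(\mu_t,\Sigma_t)$ of the prior $\mathcal N(0,\sigma^2I)$, but draw $\tilde\theta_t\sim\mathcal N(\mu_t,\gamma^2\Sigma_t)$. Here $\gamma$ is the usual confidence radius,
$$\gamma=\sqrt{2d\log(T+T^2L^2)}+S'/\sigma,\qquad S'=S+2\sqrt{\overline\lambda d\log(4dT)}.$$

**(b) A wide prior**, as in their pseudocode. Run $\mathrm{TS}(\mathcal N(0,\Psi I))$. Their tuning has $\Psi\ge\sqrt{20\overline\lambda d\log(2T)}$.

Let $B_0$ be the supremum, over feature sequences, of $\mathbb E[R]$ for the exploration policy when $\theta\sim\pi_*$. Appendix B proves the following.

**Lemma 1.** *Policy (a) has $B_0\le13\gamma\sqrt{T\Gamma}+U\sqrt{2T}=\tilde O(d\sqrt T)$. If $\Psi\ge\overline\lambda$, policy (b) has $B_0\le B\exp(\nu d/\underline\lambda+S^2/\overline\lambda)$.*

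**Remark 2 (Exploration Cost).** With the tuning of BSZ, both policies have $B_0=\tilde O(d\sqrt T)$. Indeed, taking traces in their feature assumption gives $d\le x_{\max}^2/\lambda_0$, so the exponential factor is a constant in their convention. Their $\Psi$ is at least $\overline\lambda$ unless $d$ and $T$ are bounded, in which case $B_0\le UT=O(1)$.

If $\lambda_0$ is allowed to shrink with $d$, the bound for (a) is unaffected, and the factor for (b) stays bounded when $\lambda_e\ge d$. In that regime, we do not claim a polynomial bound for (b) with fixed $\lambda_e$. Uninflated sampling can fail for exponentially many periods in general linear bandits (Hamidi and Bayati 2020b).

Our main result is the following.

**Theorem 2.** *For any integer $N_0\ge\kappa\sqrt{2d}$, Meta-DP satisfies $|\rho_i|\le\kappa\sqrt{2d}\,B/(i-1)$ for all $i>N_0$. Hence*
$$\mathcal R_{N,T}\le(N\wedge N_0)B_0+\kappa\sqrt{2d}\,B\log(eN).$$
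*With the tuning of BSZ, $\mathcal R_{N,T}=\tilde O\big(d\,(N\wedge d)\sqrt T\big)$.*

Since $d(N\wedge d)\le d^2$, this implies both cases of their bound: $\tilde O(d^2N\sqrt T)$ when $N<N_0$, and $\tilde O(d^2\sqrt{NT})$ otherwise.

### 3.3 "Averaging" Proof Strategy

We express both policies through one function of the initial noise and then compare the two noise distributions. The argument is short enough to give in full.

*Proof of Theorem 2.* Condition on all features and fix $i>N_0$. Let $G(\theta,\xi)$ be the meta oracle's expected regret in epoch $i$, given the parameter $\theta$ and the initial noise $\xi$ of (1). By Jensen's inequality and Theorem 1, $\mathbb E[G(\theta,\xi)^2]\le B^2$.

By (2), replacing the prior mean $\theta_*$ with $\hat\theta_i$ has the same effect on the posterior as replacing $\xi$ with $\xi+\eta$, where
$$\eta=W^{1/2}\Sigma_*^{-1}(\hat\theta_i-\theta_*).$$
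Given $\theta$, the sampling stage depends on the past only through this posterior. Therefore
$$\rho_i=\mathbb E[G(\theta,\xi+\eta)]-\mathbb E[G(\theta,\xi)].$$

By (1), the earlier estimates $\dot\theta_j$ are independent Gaussians with mean $\theta_*$ and covariance $\Sigma_*+W_j\preceq\Lambda I$. Thus $\eta\sim\mathcal N(0,K)$, independently of $(\theta,\xi)$, where $K\preceq kI$ and $k=\kappa/(i-1)$. Our condition on $N_0$ gives $dk^2\le1/2$.

It follows that $\xi+\eta\sim\mathcal N(0,I+K)$, independently of $\theta$. Let $h$ be the density of this law with respect to $\mathcal N(0,I)$. For an eigenvalue $s\in[0,1)$ of $K$,
$$\int_{\mathbb R}\frac{e^{-z^2/(1+s)+z^2/2}}{(1+s)\sqrt{2\pi}}\,dz=\frac1{\sqrt{1-s^2}}.$$
Multiplying over the $2d$ eigenvalues gives
$$\mathbb E[h(\xi)^2]=\det(I-K^2)^{-1/2}\le(1-k^2)^{-d}\le\frac1{1-dk^2}\le1+2dk^2 .$$
Since $\mathbb E[h(\xi)]=1$, Cauchy–Schwarz yields
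$$|\rho_i|=\big|\mathbb E\big[G(\theta,\xi)\,(h(\xi)-1)\big]\big|\le B\sqrt{2d}\,k .$$
Now average over the features and sum over $i$. Each exploration epoch contributes at most $B_0$, because the meta oracle's regret is nonnegative.

Finally, the tuning of BSZ satisfies $N_0\ge\kappa\sqrt{2d}$ unless $dNT$ is bounded, in which case $\mathcal R_{N,T}\le UNT=O(1)$. The last claim then follows from Remark 2. ∎

## 4. Meta-DP++ Algorithm

We now let $\Sigma_*$ be unknown as well.

### 4.1 Overview

Meta-DP++ also estimates the prior covariance and widens it by a multiple of the identity. Our analysis treats the widening as one more source of estimation error.

### 4.2 Algorithm

1. **Epoch $i\le N_1$:** Explore as in §3.2.
2. **Epoch $i>N_1$:** Run $\mathrm{TS}(\mathcal N(\hat\theta_i,\hat\Sigma_i^w))$, where $\hat\theta_i$ is given by (3), $\hat\Sigma_i^w=\hat\Sigma_i+(w/\sqrt i)I$, and
$$\hat\Sigma_i=\frac1{i-2}\sum_{j<i}(\dot\theta_j-\hat\theta_i)(\dot\theta_j-\hat\theta_i)^\top-\frac1{i-1}\sum_{j<i}\mathbb E[W_j].$$

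As in BSZ, $\mathbb E[W_j]$ is computed from the known feature distribution. If $\hat\Sigma_i^w$ is not positive definite, any prices may be used after initialization. Their tuning is $N_1=\tilde\Theta(d^4T^2)$ and $w=\tilde O(d^{3/2})$.

**Theorem 3.** *For any integer $N_1\ge2$ and any $w\ge0$, Meta-DP++ satisfies*
$$\mathcal R_{N,T}\le(N\wedge N_1)B_0+\mathbf 1\{N>N_1\}\cdot O\big((d^{3/2}+dw)N^{1/2}T^{3/2}\big).$$
*With the tuning of BSZ,*
$$\mathcal R_{N,T}=\tilde O\big(\min\{dNT^{1/2},\ d^3N^{1/2}T^{3/2}\}\big)=\tilde O\big(d^{5/3}(NT)^{5/6}\big).$$

This implies their bound $\tilde O(\min\{d^2NT^{1/2},d^4N^{1/2}T^{3/2}\})$. Since $w=0$ is allowed, the rate does not require widening.

### 4.3 Proof Strategy

We measure the error of a prior by
$$\Delta(\mu,\Sigma)=\|\mu-\theta_*\|^2/\underline\lambda+\|\Sigma-\Sigma_*\|_F^2/\underline\lambda^2 .$$
The first lemma below holds for every value of the error, so we need only the mean of $\Delta$, which the second lemma supplies. Both are proved in Appendix C.

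**Lemma 2.** *Fix the features, a vector $\mu$ and a symmetric matrix $\Sigma$. When $\theta\sim\pi_*$, the expected regrets of $\mathrm{TS}(\mathcal N(\mu,\Sigma))$ and $\mathrm{TS}(\pi_*)$ differ by at most $2UT^{3/2}\sqrt{\Delta(\mu,\Sigma)}$.*

**Lemma 3.** *For $i\ge3$,*
$$\mathbb E\,\Delta(\hat\theta_i,\hat\Sigma_i^w)\le\frac1{i-1}\Big(\frac{2d\Lambda}{\underline\lambda}+\frac{20d^2\Lambda^2+2dw^2}{\underline\lambda^2}\Big).$$

*Proof of Theorem 3.* For $i>N_1$, apply Lemma 2 conditionally on the earlier epochs, followed by Jensen's inequality and Lemma 3. This gives $|\rho_i|=O\big((d^{3/2}+dw)T^{3/2}/\sqrt i\big)$. Summing proves the first claim.

With the tuning of BSZ, the inequality $N\wedge N_1\le\min\{N,\sqrt{NN_1}\}$ and Remark 2 bound the exploration term by the stated minimum. The other term is $\tilde O(d^{5/2}N^{1/2}T^{3/2})$. It is present only when $d^2T=\tilde O(\sqrt N)$, and it is then also $\tilde O(dNT^{1/2})$. The final form follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$. ∎

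### 4.4 Additional Remarks

**The Full-Epoch Estimator:** The display in §3.2 of BSZ averages least squares estimates computed from all $T$ periods of each epoch. Their Appendix B treats these estimates as unbiased. However, prices in the sampling stage depend on earlier noise, which creates a bias that averaging does not remove. Appendix D shows that no proof can cover that version.

**Proposition 1.** *There is an instance with $d=1$, $T=3$ and $\sigma=1$, satisfying all assumptions of BSZ, on which Meta-DP with their tuning and full-epoch estimates has $\liminf_{N\to\infty}\mathcal R_{N,3}/N>0$.*

**Expected Versus Realized Loss:** Meta regret is an expectation over all epochs. The $1/i$ rate in Theorem 2 uses this, and we do not claim it conditionally on $\hat\theta_i$.

## 5. Discussion & Conclusions

An unbiased Gaussian error in the prior mean acts on Thompson sampling as extra initial noise. Its expected cost is therefore governed by the variance of the error, which sums to a logarithm across products. For unknown covariance, we recover the $T^{3/2}$ dependence of BSZ. We leave open whether the $\sqrt{NT}$ rate of Peleg et al. (2022) holds under the two-price initialization.

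## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abeille M, Lazaric A (2017) Linear Thompson sampling revisited. *AISTATS*.

Agrawal S, Goyal N (2013) Thompson sampling for contextual bandits with linear payoffs. *ICML*.

Bastani H, Simchi-Levi D, Zhu R (2022) Meta dynamic pricing: Transfer learning across experiments. *Management Science* 68(3):1865–1881. arXiv:1902.10918.

Basu S, Kveton B, Zaheer M, Szepesvári C (2021) No regrets for learning the prior in bandits. arXiv:2107.06196.

Cai TT, Namkoong H, Russo D, Zhang KW (2024) Active exploration via autoregressive generation of missing data. arXiv:2405.19466.

Hamidi N, Bayati M (2020a) A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

Hamidi N, Bayati M (2020b) On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

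Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kveton B, Konobeev M, Zaheer M, Hsu C, Mladenov M, Boutilier C, Szepesvári C (2021) Meta-Thompson sampling. *ICML*.

Peleg A, Pearl N, Meir R (2022) Metalearning linear bandits by prior update. *AISTATS*. arXiv:2107.05320.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Shin J, Ramdas A, Rinaldo A (2019) Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

Simchowitz M, Tosh C, Krishnamurthy A, Hsu D, Lykouris T, Dudík M, Schapire RE (2021) Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Takeno S, Iwazaki S (2026) On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Wan R, Ge L, Song R (2021) Metadata-based multi-task bandits with Bayesian hierarchical models. arXiv:2108.06422.

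Zhou R, Chen C, Chen E (2025) Prior-aligned meta-RL: Thompson sampling with learned priors and guarantees in finite-horizon MDPs. arXiv:2510.05446.

## Appendix A. Meta Oracle Regret Analysis

We first record the potential bound, which holds for any Gaussian prior and any prices after initialization. Sums and maxima run over $\tau<t\le T$.

Put $s_t=\|m_t\|_{\Sigma_t}^2/\sigma^2$. Since $\Sigma_t\preceq\nu I$, we have $s_t\le L^2/\lambda_e$, and so $s_t\le(1+L^2/\lambda_e)\log(1+s_t)$. Moreover,
$$1+s_t=\frac{\det\Sigma_{t+1}^{-1}}{\det\Sigma_t^{-1}},\qquad \Sigma_{T+1}^{-1}\preceq\Big(1+\frac{TL^2}{\lambda_e}\Big)\Sigma_{\tau+1}^{-1}.$$
The logarithms telescope, giving
$$\sum_t\|a_t\|_{\Sigma_t}^2\le p_{\max}^2\sigma^2\sum_ts_t\le\Gamma.\tag{4}$$

*Proof of Theorem 1.* All expectations are conditional on $\dot\theta$. Let $a_t^*$ be the action that the sampling stage would choose for the sample $\theta$. Since $\langle a_t-a_t^*,\tilde\theta_t\rangle\ge0$,
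$$0\le r_t\le\langle a_t^*,\theta-\tilde\theta_t\rangle+\langle a_t,\tilde\theta_t-\theta\rangle .$$
Given the history before period $t$, the vectors $\theta$ and $\tilde\theta_t$ are independent draws from $\mathcal N(\mu_t,\Sigma_t)$. The two terms on the right thus have the same law, and $\mathbb E[r_t^2]\le4\,\mathbb E\langle a_t,\tilde\theta_t-\theta\rangle^2$.

The set $\Sigma_t^{1/2}\mathcal A_t$ lies in a plane through the origin determined by that history. Let $\zeta_t$ be the length of the projection of the standard Gaussian vector $\Sigma_t^{-1/2}(\tilde\theta_t-\theta)/\sqrt2$ onto this plane. Then
$$\langle a_t,\tilde\theta_t-\theta\rangle^2\le2\zeta_t^2\|a_t\|_{\Sigma_t}^2,\qquad \Pr(\zeta_t^2>s)=e^{-s/2}.$$
Hence $\mathbb E\max_t\zeta_t^2\le\int_0^\infty(1\wedge Te^{-s/2})\,ds=2\log(eT)$. By (4),
$$\mathbb E[R^2]\le T\sum_t\mathbb E[r_t^2]\le8T\,\Gamma\,\mathbb E\max_t\zeta_t^2\le B^2.\qquad∎$$

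## Appendix B. Regret in Exploration Epochs

*Proof of Lemma 1(a).* We use the confidence ellipsoid of Abbasi-Yadkori et al. (2011, Theorem 2). In our notation, it states the following for a fixed $\theta$ with $\|\theta\|\le S'$ and adaptively chosen regressors with $\|m_t\|\le L$. With probability at least $1-\delta$, for all $t\le T$,
$$\|\theta-\mu_t\|_{\Sigma_t^{-1}}\le\sqrt{2d\log((1+TL^2)/\delta)}+S'/\sigma .$$
A union bound over coordinates gives $\Pr(\|\theta\|>S')\le1/T$. Taking $\delta=1/T$, the event $\mathcal E_t=\{\|\theta-\mu_t\|_{\Sigma_t^{-1}}\le\gamma\}$ fails with probability at most $2/T$. By Cauchy–Schwarz, these failures contribute at most $U\sqrt{2T}$ to $\mathbb E[R]$.

Now condition on $\theta$ and on a history for which $\mathcal E_t$ holds, and write $\mathbb E_t$ for the conditional expectation. Let $f(y)=\max_{a\in\mathcal A_t}\langle a,y\rangle$ and $X_t=|\langle a_t,\tilde\theta_t-\mu_t\rangle|$. Decompose
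$$r_t=[f(\theta)-f(\mu_t)]+[f(\mu_t)-f(\tilde\theta_t)]+\langle a_t,\tilde\theta_t-\theta\rangle .$$
The Gaussian variable $\langle a_t^*,\tilde\theta_t\rangle$ has mean at most one standard deviation below $f(\theta)$. So $f(\tilde\theta_t)\ge f(\theta)$ with probability at least $1/7$. Since $X_t\ge f(\tilde\theta_t)-f(\mu_t)$, the first bracket is at most $7\,\mathbb E_tX_t$. The second has nonpositive mean because $f$ is convex. The last term is at most $X_t+\gamma\|a_t\|_{\Sigma_t}$.

Projecting as in Appendix A gives $X_t\le\gamma\zeta_t\|a_t\|_{\Sigma_t}$ with $\mathbb E\zeta_t^2=2$. By Cauchy–Schwarz and (4),
$$\sum_t\mathbb E[r_t\mathbf 1_{\mathcal E_t}]\le\gamma\sum_t\mathbb E\big[(8\zeta_t+1)\|a_t\|_{\Sigma_t}\big]\le13\gamma\sqrt{T\Gamma}.\qquad∎$$

*Proof of Lemma 1(b).* Let $q$ and $\phi$ be the densities of $\mathcal N(0,\Psi I)$ and $\mathcal N(0,W)$. Let $\bar q$ be the density proportional to $\pi_*^2/q$. It is Gaussian, with precision $C^{-1}=2\Sigma_*^{-1}-\Psi^{-1}I$ and mean $(I-\Sigma_*/(2\Psi))^{-1}\theta_*$, whose norm is at most $2S$. Writing $A(q,\bar q)=\int\sqrt{q\bar q}$, we have $\pi_*=\sqrt{q\bar q}/A(q,\bar q)$.

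Let $H(\theta,y)$ be the expected regret of $\mathrm{TS}(q)$ given $\theta$ and $\dot\theta=y$. Theorem 1, applied to the prior $q$, gives
$$\int H(\theta,y)^2q(\theta)\phi(y-\theta)\,d\theta\le B^2(q*\phi)(y).$$
Cauchy–Schwarz in $\theta$ then yields
$$\mathbb E[R]=\iint H(\theta,y)\pi_*(\theta)\phi(y-\theta)\,d\theta\,dy\le B\,\frac{A(q*\phi,\bar q*\phi)}{A(q,\bar q)}.$$
For Gaussians with covariances $C_1,C_2$ whose means differ by $b$,
$$A=\frac{(\det C_1\det C_2)^{1/4}}{\det((C_1+C_2)/2)^{1/2}}\exp\Big(-\tfrac14\|b\|^2_{(C_1+C_2)^{-1}}\Big).$$
Convolution with $\phi$ adds $W$ to both covariances. The ratio above is therefore at most
$$\big[\det(I+W/\Psi)\det(I+C^{-1}W)\big]^{1/4}e^{S^2/\Psi}\le\exp\big(\tfrac12\operatorname{tr}(\Sigma_*^{-1}W)+S^2/\Psi\big)\le\exp\big(\nu d/\underline\lambda+S^2/\overline\lambda\big).\qquad∎$$

## Appendix C. Meta-DP++ Regret Analysis

*Proof of Lemma 2.* If $\Delta>1/4$, the trivial bound $UT$ suffices. Otherwise, the eigenvalues $s_k$ of $\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$ satisfy
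$$\sum_k(s_k-1)^2\le\|\Sigma-\Sigma_*\|_F^2/\underline\lambda^2\le1/4 .$$
Thus $s_k\ge1/2$, and $\pi=\mathcal N(\mu,\Sigma)$ is nondegenerate. Since $1/s-1+\log s\le(s-1)^2/s$,
$$\mathrm{KL}(\pi_*\|\pi)=\tfrac12\|\mu-\theta_*\|_{\Sigma^{-1}}^2+\tfrac12\sum_k(1/s_k-1+\log s_k)\le\Delta .$$

Let $\pi_{*,t}$ and $\pi_t$ be the posteriors of the two priors, both computed from the meta oracle's history before period $t$. Keep the meta oracle's policy fixed, and draw $\theta$ from either $\pi_*$ or $\pi$. The two joint laws of $\theta$ and the history have divergence $\mathrm{KL}(\pi_*\|\pi)$. Applying the chain rule with the history first gives $\mathbb E\,\mathrm{KL}(\pi_{*,t}\|\pi_t)\le\Delta$.

Now let $P_\theta$ and $Q_\theta$ be the laws, given $\theta$, of all samples and demands under $\mathrm{TS}(\pi_*)$ and $\mathrm{TS}(\pi)$. Only the sampling distributions differ, so the chain rule gives
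$$\mathbb E\,\mathrm{KL}(P_\theta\|Q_\theta)=\sum_{t>\tau}\mathbb E\,\mathrm{KL}(\pi_{*,t}\|\pi_t)\le T\Delta .$$
By Pinsker's inequality and Cauchy–Schwarz, the expected regrets differ by at most
$$\mathbb E\big[2p_{\max}LT\|\theta\|\cdot\mathrm{TV}(P_\theta,Q_\theta)\big]\le UT\sqrt{T\Delta/2}.\qquad∎$$

*Proof of Lemma 3.* Put $n=i-1$ and $Y_j=\dot\theta_j-\theta_*$. These vectors are independent and centered, with $\mathbb E[Y_jY_j^\top]=\Sigma_*+\mathbb E[W_j]$. Given the features, they are Gaussian with covariance at most $\Lambda I$. Hence $\mathbb E\|Y_j\|^2\le2d\Lambda$ and $\mathbb E\|Y_j\|^4\le3(2d\Lambda)^2$. In particular, $\mathbb E\|\hat\theta_i-\theta_*\|^2\le2d\Lambda/n$.

Expanding the sample covariance gives
$$\hat\Sigma_i-\Sigma_*=\frac1n\sum_j\big(Y_jY_j^\top-\mathbb E[Y_jY_j^\top]\big)-\frac1{n(n-1)}\sum_{j<k}\big(Y_jY_k^\top+Y_kY_j^\top\big).$$
The summands are centered and pairwise uncorrelated in the Frobenius inner product. Therefore
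$$\mathbb E\|\hat\Sigma_i-\Sigma_*\|_F^2\le(2d\Lambda)^2\Big(\frac3n+\frac2{n(n-1)}\Big)\le\frac{20d^2\Lambda^2}n .$$
Since $\hat\Sigma_i$ is unbiased, widening adds exactly $2dw^2/i$ to this mean square. ∎

## Appendix D. Bias of the Full-Epoch Estimator

We build an instance in which small meta regret would force the estimated mean to be both accurate and biased.

*Proof of Proposition 1.* Take $x_t=1$, prices in $[1,2]$, $\sigma=1$ and $\lambda_e=1/10$. Initialization offers the prices $1$ and $2$ and then ends, leaving one sampling period.

Use the coordinates $(u,v)$ given by the mean demands at prices $1$ and $2$. Least squares and Bayesian updating both commute with this linear change. In these coordinates, let $\theta_*=(-2M,-M)$ and $\Sigma_*=I$, where $M$ is large. All implied constants below are absolute. Price $2$ earns $\langle\ell,\theta\rangle$ more than price $1$, where $\ell=(-1,2)$ and $\langle\ell,\theta_*\rangle=0$.

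Let $\check\theta_j$ be the full-epoch estimate in epoch $j$, and let $\hat\theta_i$ now denote the average of these estimates over $j<i$. The Gram matrix is at least $I$, so $\|\check\theta_j-\theta_j\|$ is at most the norm of the three noise terms. Hence $\hat\theta_i-\theta_*$ has fourth moment $O(1)$. In an epoch $i>N_0$, the posterior sample is
$$\tilde\theta=\tfrac12\big(\hat\theta_i+\theta+(\varepsilon_1,\varepsilon_2)\big)+\xi'/\sqrt2,$$
where $\xi'$ is an independent standard Gaussian vector.

The sampled demand slope $\tilde v-\tilde u$ is positive except with probability $O(M^{-4})$. When it is positive, the sampled revenue is strictly convex in the price. The price is then $1+\mathbf 1\{Z>0\}$ almost surely, where $Z=\langle\ell,\tilde\theta\rangle$. By Cauchy–Schwarz, using this formula on the exceptional event as well changes the epoch's expected revenue and expected estimate by $O(1/M)$.

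With this price, the third-period mean revenue is $u+\langle\ell,\theta\rangle\mathbf 1\{Z>0\}$, and
$$\langle\ell,\check\theta_i\rangle=\langle\ell,\theta\rangle+2\varepsilon_2-\tfrac12(\varepsilon_1+\varepsilon_3)+\big(\tfrac32\varepsilon_3-\tfrac12\varepsilon_1-\varepsilon_2\big)\mathbf 1\{Z>0\}.$$
Put $z_i=\langle\ell,\hat\theta_i\rangle$. Given the earlier epochs, $Z\sim\mathcal N(z_i/2,5)$. Any centered $X$ that is jointly Gaussian with $Z$ then satisfies
$$\mathbb E[X\mathbf 1\{Z>0\}]=c\,\operatorname{Cov}(X,Z)\,e^{-z_i^2/40},\qquad c=(10\pi)^{-1/2}.$$
The two coefficients of $\mathbf 1\{Z>0\}$ above have covariances $5/2$ and $-3/4$ with $Z$. The meta oracle corresponds to $z_i=0$. Writing $g_i=\mathbb E\,e^{-z_i^2/40}\le1$, we obtain for $i>N_0$
$$\rho_i=\tfrac52c\,(1-g_i)+O(1/M),\qquad \mathbb E\langle\ell,\check\theta_i\rangle=-\tfrac34c\,g_i+O(1/M).\tag{5}$$
In exploration epochs, these two quantities are $O(M)$ and $O(1)$ respectively.

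Suppose that $\liminf_N\mathcal R_{N,3}/N\le0$ for arbitrarily large $M$. For each such $M$, choose $N$ with $\mathcal R_{N,3}\le N/M$ and $N_0\le N/M^2$, which is possible because $N_0=o(N)$. The first part of (5) gives
$$\sum_{j>N_0}(1-g_j)=O(N/M).$$
So some $i\in(N/2,N]$ has $1-g_i=O(1/M)$. As $M\to\infty$, the corresponding $z_i$ tends to $0$ in probability. It is bounded in $L^2$, and so $\mathbb E z_i\to0$. But the second part of (5) gives
$$\mathbb Ez_i=\frac1{i-1}\sum_{j<i}\mathbb E\langle\ell,\check\theta_j\rangle=-\tfrac34c+O(1/M),$$
a contradiction. Every sufficiently large $M$ therefore gives the required instance. ∎
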